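# FDR monotonicity by exchanging two $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeisel, Zuk and Domany proved two theorems on the False Discovery Rate (FDR) for independent $p$-values: (i) a bound for adaptive Benjamini–Hochberg procedures, and (ii) a monotonicity theorem, by which a procedure that always rejects more hypotheses has at least as large an FDR, provided the alternative density is nonincreasing and differentiable. We prove (ii) by counting pairs of hypotheses and exchanging the two variables of a double integral. The proof needs no auxiliary lemma, no differentiability and no distribution theory of order statistics. It allows the alternatives to have different densities, extends to some dependent models, and shows that a nonincreasing density is also necessary. We also prove (i), for step-up and step-down procedures at once, by shortening an argument of Blanchard and Roquain.

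*Key words and phrases:* False Discovery Rate, monotonicity, adaptive procedures, exchange argument.

## 1. Introduction

A researcher who tests thousands of hypotheses at once, for example one for each gene on a microarray, must expect some of the rejections to be wrong. Suppose that $m\ge2$ hypotheses have $p$-values $\vec p=(p_1,\dots,p_m)$, with ordered values $p_{(1)}\le\dots\le p_{(m)}$. We number the hypotheses so that the first $m_0$ are true nulls and the other $m_1=m-m_0$ are alternatives. A procedure rejects $V$ nulls and $S$ alternatives, $R=V+S$ in all. Benjamini and Hochberg (1995) (BH) proposed to measure its error by

$$
\mathit{FDR}=E\left[\frac{V}{R^+}\right],\qquad R^+=\max(R,1).
$$

Their procedure compares $p_{(k)}$ with $kq/m$ and, for independent $p$-values, has $\mathit{FDR}\le m_0q/m$. Adaptive procedures try to recover the factor $m_0/m$ by replacing $m$ with an estimate of $m_0$. Zeisel, Zuk and Domany (2011) (referred to as ZZD) proved two general theorems in this setting.

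1. *Control.* Their Theorem 2.3 bounds the FDR of an adaptive step-up procedure. As they point out, it is close to a result of Benjamini, Krieger and Yekutieli (2006). Other versions are due to Sarkar (2008) and Blanchard and Roquain (2009), with recent extensions by Gao and Roquain (2026) and Ignatiadis, Wang and Ramdas (2026). The shortest earlier proof we know rests on Lemma 3.2 of Blanchard and Roquain (2008).

2. *Monotonicity.* Their Theorem 4.1, which they present as new, compares the FDRs of any two nested threshold procedures. The ratio $V/R^+$ can move either way when $R$ grows, and both thresholds may depend on all the data, so the comparison holds only on average. Blanchard et al. (2014) used the theorem to order step-up-down procedures. We know of no earlier proof other than the one in Supplement D of ZZD.

The main purpose of this paper is a short proof of the monotonicity theorem. We write the difference between two false discovery proportions as a sum over pairs consisting of one alternative and one null. Each term is antisymmetric in the two $p$-values of its pair, and exchanging them shows that its mean is nonnegative.

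The exchange itself is a classical device. It underlies the functions decreasing in transposition of Hollander, Proschan and Sethuraman (1977) and the bivariate characterization of the likelihood ratio order by Shanthikumar and Yao (1991). Rosset et al. (2022) used it in multiple testing to decide which hypotheses to reject while their number is kept fixed. What we add is the pair identity (B.1), which lets it compare different numbers of rejections.

Sections 2 and 3 treat control, and Section 4 treats monotonicity. The proofs of the theorems are in the supplements at the end of the paper and rely on none of the cited results. The main proof is Supplement B, which needs only Definition 4.1.

## 2. Preliminaries and the bound for adaptive procedures

We first recall the estimators and procedures considered by ZZD. All functions in this paper are Borel measurable.

**Definition 2.1.** A *monotonic estimator* $\hat m_0$ assigns a value in $(0,\infty]$ to each finite list of $p$-values, in such a way that

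1. raising an entry does not decrease the value;
2. deleting an entry does not increase the value.

We write $\hat m_0^{(-i)}$ for its value on $\vec p$ with $p_i$ deleted.

**Definition 2.2.** Fix $q>0$ and put $\gamma_k=kq/\hat m_0(\vec p)$. The *adaptive step-up* and *adaptive step-down* procedures take, respectively,

$$
R=\max\{k:p_{(k)}\le\gamma_k\},\qquad
R=\max\{k:p_{(l)}\le\gamma_l\text{ for all }l\le k\},
$$

with $\max\emptyset=0$. They reject the hypotheses with $p_i\le\gamma_R$.

In both cases exactly $R$ hypotheses are rejected, because $p_{(R+1)}>\gamma_{R+1}\ge\gamma_R$ when $R<m$.

**Theorem 2.3.** *Let the null $p$-values be i.i.d. $U[0,1]$ and independent of the alternatives. For a monotonic estimator, both procedures of Definition 2.2 satisfy*

$$
\mathit{FDR}\le m_0\,q\,E\left[\frac1{\hat m_0^{(-1)}}\right]. \tag{2.1}
$$

The step-up case is Theorem 2.3 of ZZD. The step-down case is their Corollary 4.2, without its assumption on the alternative density. One may also allow the estimator to vanish, with $1/0=\infty$. Then either the bound is infinite, or $\hat m_0^{(-1)}>0$ almost surely and the proof is unchanged.

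The proof is in Supplement A. Its idea, to vary one null $p$-value and use the monotonicity of $R$, is that of Blanchard and Roquain (2008, 2009), whose method covers the step-down case too. We replace the supremum, infimum and limiting step of their lemma by a comparison of two points.

## 3. The IBHlog procedure

To apply Theorem 2.3 one has to bound a reciprocal moment. For the IBHlog estimator of ZZD (their Claim 3.2), the standard formula $1/x=\int_0^\infty e^{-tx}\,dt$ does this directly.

**Claim 3.1.** *Under the assumptions of Theorem 2.3, both adaptive procedures with the estimator $\tilde m_0=2-\sum_k\log(1-p_k)$ have $\mathit{FDR}\le q$.*

*Proof.* The estimator is monotonic, and we may assume $m_0\ge1$. We have $\tilde m_0^{(-1)}\ge2+X$, where $X=-\sum_{k=2}^{m_0}\log(1-p_k)$ is a sum of $m_0-1$ independent standard exponential variables. Since $e^{-t}\le(1+t)^{-1}$,

$$
E\left[\frac1{2+X}\right]=\int_0^\infty\frac{e^{-2t}\,dt}{(1+t)^{m_0-1}}
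\le\int_0^\infty\frac{dt}{(1+t)^{m_0+1}}=\frac1{m_0}.
$$

Now use (2.1). ∎

## 4. Why is the FDR monotonic?

We turn to the comparison of two procedures. They need not be of BH type, and their numbers of rejections need not be monotone in the $p$-values.

**Definition 4.1.** A *threshold procedure* rejects the hypotheses with the $R(\vec p)$ smallest $p$-values, where $R:[0,1]^m\to\{0,\dots,m\}$ is unchanged by permutations of its arguments.

Thus $R$ is any measurable function of the ordered $p$-values. This is the class covered by the theorem of ZZD, as spelled out by Blanchard et al. (2014, Section 3). Example 4.6 shows that the symmetry cannot be omitted. Ties have probability zero throughout this section, so it does not matter how they are broken.

**Theorem 4.2.** *Let $p_1,\dots,p_m$ be independent. Assume that the nulls are $U[0,1]$ and that each alternative $p_a$ has a nonincreasing density $f_a$ on $(0,1)$. If two threshold procedures satisfy $R_1(\vec p)\le R_2(\vec p)$ for all $\vec p$, then*

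$$
\mathit{FDR}_1\le\mathit{FDR}_2 .
$$

Theorem 4.1 of ZZD is the case in which all the $f_a$ equal one differentiable function. For procedures that depend on a level $q$, apply the statement at each $q$.

The proof is in Supplement B, and its idea is as follows. Pair a hypothesis that both procedures reject with one that only the second rejects. The pair raises $V/R$ if the former is an alternative and the latter a null, and lowers it by the same amount in the opposite arrangement. The first arrangement gives the smaller $p$-value to the alternative, so it is at least as likely.

A step-down procedure never rejects more than the corresponding step-up procedure, which gives the following.

**Corollary 4.3.** *Let the $p$-values be as in Theorem 4.2 and let $\hat m_0$ be any positive symmetric estimator. Then the FDR of the adaptive step-down procedure is at most that of the adaptive step-up procedure.*

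ZZD showed by an example that it is not enough for the alternatives to be stochastically smaller than uniform. The two identities in our proof show that, for a common density, the assumption cannot be weakened at all. They also identify what is needed in place of independence. The next two claims are proved in Supplement C.

**Claim 4.4.** *Fix $1\le m_0<m$. Let the $p$-values be independent, with uniform nulls and a common alternative density $f$. If $\mathit{FDR}_1\le\mathit{FDR}_2$ for every pair of threshold procedures with $R_1\le R_2$, then $f$ agrees almost everywhere with a nonincreasing function.*

**Claim 4.5.** *Let $\vec p$ have joint density $L$, and let $\tau_{an}$ exchange coordinates $a$ and $n$. The conclusion of Theorem 4.2 holds if*

$$
L(\vec p)\ge L(\tau_{an}\vec p)\qquad\text{whenever } n\le m_0<a\text{ and }p_a<p_n. \tag{4.1}
$$

*In particular, it holds for the one-tailed $p$-values $p_k=\Phi(-Z_k)$ of a Gaussian vector with unit variances, common correlation $\rho\in(-1/(m-1),1)$, null means zero and alternative means $\mu_a\ge0$.*

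Finally, we consider the role of symmetry.

**Example 4.6.** Take $m=2$, $m_0=1$ and two independent uniform $p$-values. Let $R_1=1$. Let $R_2=2$ if $p_1\le1/2$, and $R_2=1$ otherwise. Then $R_1\le R_2$, but $R_2$ is not symmetric, and

$$
\mathit{FDR}_1=\frac12,\qquad
\mathit{FDR}_2=\frac14+\Pr\left(\frac12<p_1<p_2\right)=\frac38 .
$$

The second procedure exploits the known position of the null. If the hypotheses are instead presented in a uniformly random order, no symmetry assumption is needed. Indeed, the ranking of the shuffled vector is then independent of $\vec p$. Given this ranking, any function of the shuffled vector is a function of the ordered $p$-values, so Theorem 4.2 applies conditionally.

## 5. Discussion

We have derived FDR monotonicity from a statement about two $p$-values. The natural alternative is to condition on all the order statistics. On that route one finds the conditional probability that the $k$th smallest $p$-value is null, which for a common density is a ratio of elementary symmetric polynomials in the $f(p_{(l)})$. One then shows that it increases with $k$, passes to running averages, and integrates. The pair identity removes these steps, and the distribution of the other $m-2$ $p$-values never enters the calculation.

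Two limits of our claims should be stated. The text of Supplement D of ZZD was not available to us, so we have not compared the two proofs line by line. For the control theorem, the earlier proof was already short, and ours is a modest shortening of it with the same underlying idea.

## Supplement A: Proof of Theorem 2.3

Fix a null $n\le m_0$, condition on all the other $p$-values, and put $c=q/\hat m_0^{(-n)}$. Let $R(u)$ be the number of rejections when $p_n=u$, and let $I$ be the set of $u\in[0,1]$ for which $n$ is rejected.

Raising $u$ lowers no $p_{(k)}$ and raises no $\gamma_k$, so $R(u)$ is nonincreasing. Also $u\le cR(u)$ on $I$, because $\hat m_0\ge\hat m_0^{(-n)}$. Hence, for $u,v\in I$ and $z=\max(u,v)$,

$$
v\le z\le cR(z)\le cR(u).
$$

Thus the Lebesgue measure of $I$ satisfies $|I|\le cR(u)$ for every $u\in I$. The conditional mean of $\mathbf 1\{n\text{ is rejected}\}/R^+$ is zero if $|I|=0$, and otherwise equals

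$$
\int_I\frac{du}{R(u)}\le\int_I\frac{c}{|I|}\,du=c .
$$

Taking expectations and summing over the nulls gives $\mathit{FDR}\le q\sum_{n\le m_0}E[1/\hat m_0^{(-n)}]$. The vector $\vec p$ with $p_n$ deleted has the same distribution for every $n\le m_0$, so this is (2.1). ∎

## Supplement B: Proof of the monotonicity theorem

We disregard ties, which have probability zero. Every hypothesis rejected by the first procedure is rejected by the second. Call a hypothesis *old* if both reject it and *new* if only the second does, and put

$$
w_{ij}=\begin{cases}1/(R_1R_2),&\text{if $i$ is old and $j$ is new},\\ 0,&\text{otherwise.}\end{cases}
$$

*Counting.* Let procedure $k$ reject $V_k$ nulls and $S_k$ alternatives, so that $R_k=V_k+S_k$. If $R_1>0$, then

$$
\frac{V_2}{R_2}-\frac{V_1}{R_1}
=\frac{S_1(V_2-V_1)-V_1(S_2-S_1)}{R_1R_2}
=\sum_{n\le m_0<a}(w_{an}-w_{na}), \tag{B.1}
$$

because the two products count the pairs (old alternative, new null) and (old null, new alternative). If $R_1=0$, then $V_1$ and all the weights vanish. In both cases $V_2/R_2^+-V_1/R_1^+$ is at least the sum in (B.1). It therefore suffices to show that each term has nonnegative mean.

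*Exchanging.* Fix $n\le m_0<a$ and all the $p$-values other than $p_a$ and $p_n$. Let $w(x,y)\in[0,1]$ be the value of $w_{an}$ at $(p_a,p_n)=(x,y)$. Exchanging these two $p$-values preserves $R_1$ and $R_2$ and exchanges the ranks of $a$ and $n$. So the value of $w_{na}$ at $(x,y)$ is $w(y,x)$. By independence, the conditional mean of $w_{an}-w_{na}$ is

$$
\int_0^1\!\!\int_0^1[w(x,y)-w(y,x)]\,f_a(x)\,dx\,dy
=\int_0^1\!\!\int_0^1 w(x,y)\,[f_a(x)-f_a(y)]\,dx\,dy. \tag{B.2}
$$

An old hypothesis has a smaller $p$-value than a new one. Hence $w(x,y)>0$ implies $x<y$, and so $f_a(x)\ge f_a(y)$. The last integrand is therefore nonnegative. ∎

## Supplement C: Proofs of Claims 4.4 and 4.5

*Proof of Claim 4.4.* Let $F$ be the distribution function of $f$, and let

$$
G=\{(x,y):0<x<y<1,\ f(x)<f(y)\}.
$$

Take $(R_1,R_2)=(1,2)$ if $(p_{(1)},p_{(2)})\in G$, and $(R_1,R_2)=(0,0)$ otherwise. For these threshold procedures, $V_2/R_2^+-V_1/R_1^+$ equals the sum in (B.1) in both cases. The weight $w_{an}$ is $1/2$ when $(p_a,p_n)\in G$ and all other $p$-values exceed $p_n$, and is zero otherwise. Averaging (B.2) over those other $p$-values gives

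$$
\mathit{FDR}_2-\mathit{FDR}_1=\frac{m_0m_1}{2}\iint_G[f(x)-f(y)]\,(1-y)^{m_0-1}(1-F(y))^{m_1-1}\,dx\,dy .
$$

On $G$ we have $f(y)>0$, while $f=0$ almost everywhere on $\{F=1\}$. The integrand is thus strictly negative almost everywhere on $G$, and the hypothesis forces $G$ to have measure zero.

So $f(x)\ge f(y)$ for almost all pairs $x<y$. Integrating over a square $[t-h,t]\times[t,t+h]\subset[0,1]^2$ gives

$$
F(t)-F(t-h)\ge F(t+h)-F(t).
$$

Being continuous and midpoint concave, $F$ is concave. Its right derivative is a nonincreasing version of $f$. ∎

*Proof of Claim 4.5.* The counting step of Supplement B holds for every $\vec p$ without ties, and so does the relation $w_{na}(\vec p)=w_{an}(\tau_{an}\vec p)$. In place of (B.2) we obtain

$$
E[w_{an}-w_{na}]=\int w_{an}(\vec p)\,[L(\vec p)-L(\tau_{an}\vec p)]\,d\vec p,
$$

which is nonnegative by (4.1).

In the Gaussian model, let $\mu$ be the mean vector and $\Sigma$ the covariance matrix, and put $z_k=-\Phi^{-1}(p_k)$. The Jacobian of this map and the form $z^{\mathsf T}\Sigma^{-1}z$ are symmetric in the coordinates. The entries of $z-\tau_{an}z$ sum to zero, so $\Sigma$ multiplies this vector by $1-\rho$. Therefore

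$$
\log\frac{L(\vec p)}{L(\tau_{an}\vec p)}=\mu^{\mathsf T}\Sigma^{-1}(z-\tau_{an}z)=\frac{\mu_a(z_a-z_n)}{1-\rho},
$$

which is nonnegative when $p_a<p_n$. ∎
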